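# The Effective Number of Tasks in Multitask Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of asynchronous multitask online convex optimization for every task similarity graph and every geometry. Suppose the $N$ comparators have dispersion $\sum W_{ij}\|u_i-u_j\|_V^p\le\beta$, where $1<p\le 2$ and $\|\cdot\|_V$ is the norm induced by the decision set. We define an integer $\kappa$ that depends only on $W$, $p$ and $\beta$. For every decision set, Lipschitz norm and horizon $T\ge\kappa$, we prove that the minimax regret is of order $\kappa\, r(T/\kappa)$, where $r$ is the single-task minimax regret. Thus $N$ related tasks are exactly as hard as $\kappa$ unrelated ones. The constants depend only on $p$, the learner need not know $\beta$, and the statement fails for $p=1$ and for $p>2$. We also determine, on every graph, the minimax regret for strongly convex and exp-concave losses on the Euclidean ball, answering a question of Cesa-Bianchi, Laforgue, Paudice and Pontil. For $p=2$, explicit mirror descent algorithms attain these rates on the ball and on the simplex.

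## 1 Introduction

A learner facing $N$ related tasks should pay less than it would for $N$ unrelated ones. In the framework of Evgeniou et al. (2005), relatedness is described by a weighted graph $W$ on the tasks, and the best models are assumed to have small dispersion $\sum W_{ij}\|u_i-u_j\|^2$. Cavallanti et al. (2010) brought this framework to online classification. Cesa-Bianchi et al. (2022) carried it to online convex optimization with their algorithm MT-OMD. On the clique, they reduced the regret from $\sqrt{NT}$ to $\sqrt{(1+\sigma^2(N-1))T}$, where $\sigma^2$ is the task variance, and proved this optimal in the Euclidean case. Having found the same gain with several regularizers, they suggested that the benefit of task similarity is orthogonal to the benefit of a well-chosen geometry. They also noted two things that their analysis does not give: a general rate for an arbitrary graph, and any gain for strongly convex or exp-concave losses.

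In this paper we prove a precise form of that suggestion and settle both questions. We attach to the graph and the dispersion budget an *effective number of tasks* $\kappa$. It is the largest number of tasks that the budget allows to be pairwise far apart, and a greedy procedure computes it within a factor 5. Our main result is that the minimax regret equals that of $\kappa$ unrelated tasks up to a constant factor. The graph enters only through $\kappa$, and the geometry enters only through the single-task regret. No regularizer is assumed to exist, and the single-task regret need not grow like $\sqrt T$. For strongly convex and exp-concave losses, the minimax regret is proportional to a sum of effective numbers over dyadic scales.

The main difficulty is the upper bound. A natural approach is a fixed regularizer with one term per edge. We show that this works when $p=2$ and the single-task regret grows like $\sqrt T$. In general, however, the resulting bound ignores that the models are bounded, and it loses polynomial factors. On a star, where $\kappa\approx\beta$, it gives $\beta^{1/p}r(T)$, whereas the answer is $\beta\,r(T/\beta)$. We work instead with the dual game, in which the comparator is revealed gradually by a martingale. We lower the weight of an edge as the martingale stretches it, and we treat a task separately whenever its increment cannot be explained by the reweighted graph. Each such event supplies a function that separates the task from the earlier ones. Together these functions form a metric of small dispersion, so there are only $O(\kappa)$ events on average.

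Section 2 defines the problem and $\kappa$. Section 3 states the regret bounds, and Section 4 gives the algorithms.

**Related work.** Achddou et al. (2024) study the Euclidean multitask problem when the graph restricts communication, with a lower bound that matches on certain regular graphs. Laforgue et al. (2022) learn the interaction matrix under stochastic activations. Sessa et al. (2023) bound the information gain of multitask regression in a stochastic model, a quantity related to the determinant in our Lemma 4. For a single task, Srebro et al. (2011) and Gatmiry et al. (2024) show that some regularizer is nearly optimal. Their results do not evaluate the regret of a given comparator set.

Our use of effective resistance follows work on predicting binary labels on a graph (Herbster and Pontil, 2006). Herbster (2008) bounds the number of mistakes by a resistance covering number plus the radius times the cut size. For $p=2$, our anchor sets express the same trade-off, with resistance to a set in place of resistance between points. Herbster and Lever (2009) extend that bound to $1<p\le2$, with a term that grows like $\beta^{2/p}$. In contrast, $\kappa$ grows at most linearly in $\beta$. Cesa-Bianchi et al. (2013) prove bounds that match up to logarithms on a broad class of graphs, for a different parameter, the cut size of a random spanning tree.

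We borrow several tools. These are minimax duality and sequential Rademacher complexity (Abernethy et al., 2009; Rakhlin et al., 2015), the simulation of one sign by a block of signs (Ben-David et al., 2009), and the passage from separated points to disjointly supported functions, familiar from spectral partitioning (Lee et al., 2014).

The closest work is Cesa-Bianchi et al. (2022), whose setting we adopt. Their matching bounds cover the clique, the Euclidean norm and $p=2$. Theorem 1 removes all three restrictions, and Theorem 3 removes their $\sqrt{T\log N}$ overhead for an unknown variance.

## 2 Multitask Online Learning on a Graph

**Problem formulation.** Let $V\subset\mathbb R^d$ be compact and convex, with more than one point, and let $\|\cdot\|$ be any norm. We call the pair $(V,\|\cdot\|)$ the *geometry*. At each step $t\le T$, an adversary activates an agent $i_t\in[N]$. The agent predicts $x_t\in V$ and pays $\ell_t(x_t)$, and then $\ell_t$ is revealed. Each $\ell_t$ is convex and has, at every point, a subgradient of dual norm $\|g\|_\star\le1$. Agents communicate freely. The regret against $\mathbf u=(u_1,\dots,u_N)\in V^N$ is
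$$R_T(\mathbf u)=\sum_{t=1}^T \ell_t(x_t)-\ell_t(u_{i_t}).$$
We write $g_t$ for such a subgradient of $\ell_t$ at $x_t$. The compound gradient $\mathbf g_t\in\mathbb R^{Nd}$ equals $g_t$ in block $i_t$ and zero elsewhere. For an $N\times N$ matrix $A$, we write $\mathbf A=A\otimes I_d$.

Distances between models are measured in the norm $\|\cdot\|_V$ whose unit ball is $B=V-V$, defined on the span of $B$. If $V$ is a ball of some norm, this is that norm divided by the diameter. On the simplex it is the total variation distance. Given a known graph on $[N]$ with edges $e=\{i,j\}$ of weights $W_e>0$, and a budget $\beta>0$, define
$$\mathcal E(\mathbf u)=\sum_{e=\{i,j\}}W_e\|u_i-u_j\|_V^p,\qquad \mathbf V_\beta=\{\mathbf u\in V^N:\mathcal E(\mathbf u)\le\beta\}.$$
Unless stated otherwise, $1<p\le2$. The case $p=2$ is the Laplacian dispersion, and smaller exponents are more tolerant of a few large disagreements.

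Let $\mathcal R_T(\beta)$ be the minimax value of $\max_{\mathbf u\in\mathbf V_\beta}R_T(\mathbf u)$. Let $r(n)$ be the minimax regret of a single task over $n$ steps. Our benchmark is the regret of $k$ unrelated tasks that share the horizon equally:
$$\mathcal I_T(k)=k\,r(\lfloor T/k\rfloor)\quad\text{for }k\le T,\qquad \mathcal I_T(k)=T\,r(1)\quad\text{for }k>T.$$
Throughout, $C$ and $c$ are positive universal constants that may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

**The effective number of tasks.** For a pseudometric $\rho$ on $[N]$, let $\mathcal E(\rho)=\sum_e W_e\,\rho(i,j)^p$. For $f\in\mathbb R^N$, let $\rho_f(i,j)=|f(i)-f(j)|$ and $\mathcal E(f)=\mathcal E(\rho_f)$. A set is *separated* for $\rho$ if its distinct points are at distance at least 1.

**Definition 1.** The effective number of tasks $\kappa(\beta)$ is the largest size of a set that is separated for some pseudometric $\rho$ with $\mathcal E(\rho)\le\beta$.

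This definition involves neither the geometry nor the horizon. To approximate $\kappa$, order the tasks greedily. Start from any task $s_1$. Given $S_l=\{s_1,\dots,s_l\}$ with $l<N$, let $s_{l+1}$ minimize over $i\notin S_l$ the capacity
$$\min\{\mathcal E(f): f(i)=1,\ f=0\text{ on }S_l\}.$$
Let $\omega_l\in(0,\infty]$ be the reciprocal of this smallest capacity, and set $\omega_N=0$. The sequence $\omega_l$ is nonincreasing. For $p=2$, it is the largest effective resistance between a task and $S_l$. Whenever $\omega_l<\infty$,
$$\max_i|f(i)|^p\le\omega_l\,\mathcal E(f)\qquad\text{for every }f\text{ vanishing on }S_l. \tag{1}$$
Let $k(\beta)$ be the first $l$ with $\beta\omega_l\le l$. We call $S(\beta)=S_{k(\beta)}$ the set of *anchors*.

**Proposition 1.** For every graph and every $\beta>0$, we have $k(\beta)\le\kappa(\beta)\le5k(\beta)$.

**Remark 1 (Task variance).** Take $p=2$ and the clique with weights $1/N$. Then $\omega_l=1+1/l$ for $l<N$, so $\kappa(\beta)\asymp\min\{N,1+\beta\}$. On a Euclidean ball of diameter 1, the constraint $\mathcal E(\mathbf u)\le\sigma^2(N-1)$ says that the task variance is at most $\sigma^2$. The factor $1+\sigma^2(N-1)$ of Cesa-Bianchi et al. (2022) is therefore the effective number of tasks of the clique.

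## 3 Regret Analysis

We begin with the general theorem, and then turn to its limits, to curved losses and to adaptivity. Full proofs are in Appendix A.

**Theorem 1.** Let $1<p\le2$. For every graph, geometry, budget $\beta>0$ and horizon $T$,
$$\frac14\,\mathcal I_T\big(\kappa(\beta)\big)\;\le\;\mathcal R_T(\beta)\;\le\;\frac{C}{p-1}\,\mathcal I_T\big(\kappa(\beta)\big).$$

*Proof sketch.* A separated set yields $\kappa$ bump functions with disjoint supports. Each bump carries its own single-task game, which gives the lower bound.

For the upper bound, duality reduces the problem to summing the increments of a $\mathbf V_\beta$-valued martingale at the active tasks. We maintain a growing set of marked tasks. If the increment at $i_t$ exceeds those at the marked tasks by more than the edge increments can explain, we mark $i_t$. A packing argument shows that $O(\kappa)$ tasks are marked on average. A single-task inequality then controls the increments at the marked tasks and along the edges. ∎

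Applied to the edgeless graph on $k$ vertices, the theorem confirms that $\mathcal I_T(k)$ is the minimax regret of $k$ unrelated tasks up to constants. Known single-task rates now give the multitask rate on every graph. Each rate below is capped at its horizon, and the constants in the last row may depend on $q$.

| Decision set $V$ | Norm | $r(n)$ | $\mathcal R_T(\beta)$ |
|---|---|---|---|
| Euclidean unit ball | $\ell_2$ | $\sqrt n$ | $\sqrt{\kappa T}$ |
| Simplex | $\ell_1$ | $\sqrt{n\ln d}$ | $\sqrt{\kappa T\ln d}$ |
| Cube $[-1,1]^d$ | $\ell_\infty$ | $\sqrt{nd}$ | $\sqrt{\kappa Td}$ |
| Unit $\ell_q$ ball, $2<q<\infty$, $d\ge T$ | $\ell_q$ | $n^{1-1/q}$ | $\kappa^{1/q}T^{1-1/q}$ |

For long horizons, the gain over independent learning is $\sqrt{N/\kappa}$ in the first three rows and $(N/\kappa)^{1/q}$ in the last. So the size of the gain can depend on the geometry, although the effective number of tasks does not.

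### 3.1 The Range of Exponents

The condition $1<p\le2$ cannot be relaxed at either end.

**Proposition 2.** Take unit weights, $\beta=1$ and $T\ge N \ge 2$.

1. Let $p=1$, and take the path on $N=2^m$ vertices. Then $\kappa=2$, but $\mathcal R_T(1)\ge c\sqrt{T\ln N}$ for $V=[0,1]$.
2. Let $p>2$, and take the star. Then $\kappa\le1+2^p$, but $\mathcal R_T(1)\ge c\sqrt{N^{1-2/p}\,T}$ for $V=[0,1]$. On the unit $\ell_p$ ball with $d\ge T$, we have instead $\mathcal R_T(1)=O_p(r(T))$.

By the second claim, for $p>2$ no geometry-independent number of tasks exists at all.

### 3.2 Strongly Convex and Exp-Concave Losses

In this subsection, $V$ is the Euclidean ball of diameter 1 centered at the origin, and $\|\cdot\|=\|\cdot\|_V=\|\cdot\|_2$. The losses remain 1-Lipschitz, and we consider two classes:

- $\mu$-strongly convex losses with $\mu\le1/4$;
- $\alpha$-exp-concave losses with $\alpha\le1/4$, for which we set $\mu=\alpha/d$.

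Let $\mathcal R^\mu_T(\beta)$ be the minimax regret for either class. For $j\ge0$, let $\kappa_j=\kappa(2^{jp}\beta)$. This is the number of tasks that the budget can keep $2^{-j}$ apart.

**Theorem 2.** Let $1<p\le2$, and define
$$F=\frac1\mu\sum_{j\ge0\,:\,4^j\kappa_j\le\mu^2T}\kappa_j\quad\text{if }\mu^2T\ge\kappa_0,\qquad F=\min\{T,\sqrt{\kappa_0T}\}\quad\text{otherwise}.$$
For both classes, and for every graph, $\beta$, $d$ and $T$,
$$cF\le\mathcal R^\mu_T(\beta)\le\frac{C}{p-1}F.$$

Each scale that the horizon allows the learner to resolve costs $1/\mu$ per effective task at that scale. On the clique, the sum has a closed form.

**Corollary 1.** Let $T\ge N\ge2$ and $0<\sigma\le1$. For both classes, the minimax regret against comparators of task variance at most $\sigma^2$ is of order
$$\frac1\mu\ln\big(1+\mu\sqrt T\big)+\frac N\mu\ln\Big(1+\mu\sigma\sqrt{T/N}\Big).$$

The case $\sigma=1$ is independent learning, so curvature and multitask acceleration are compatible. While $T\le N/(\mu\sigma)^2$, the regret is of the order of a single task plus $\sigma\sqrt{NT}$. Only after that time does every task pay a logarithm of its own.

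### 3.3 Adaptivity to the Dispersion

We return to general convex losses and arbitrary geometries.

**Theorem 3.** There is a learner that does not depend on $\beta$ and satisfies, for all $\beta>0$ and all $\mathbf u\in\mathbf V_\beta$,
$$R_T(\mathbf u)\le\frac{C}{p-1}\,\mathcal I_T\big(\kappa(\beta)\big).$$

### 3.4 Additional Remarks

**Remark 2 (Interleaving costs only a constant).** The lower bound of Theorem 1 presents the tasks one after another, on a schedule that may be announced. It also holds if the learner is given a pseudometric of dispersion at most $\beta$ that dominates all distances $\|u_i-u_j\|_V$. Hence adversarial interleaving, and ignorance of where the budget is spent, cost only a constant factor in the worst case.

**Remark 3 (Bregman dispersion).** Cesa-Bianchi et al. (2022) discuss measuring dispersion by Bregman divergences between tasks, and observe that the associated regularizer lacks curvature. On the simplex, no algorithm can avoid this obstacle. Specifically, a regret bound of order
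$$\sqrt{T\Big(\ln d+\tfrac1N\textstyle\sum_{i,i'}\mathrm{KL}(u_i\,\|\,u_{i'})\Big)}$$
is impossible.

To see this, give each task $T/N\ge\ln d$ steps with independent uniform $\pm1$ losses. Let $j_i$ be the best coordinate for task $i$, and set $u_i=\frac12e_{j_i}+\frac1{2N}\sum_l e_{j_l}$. Every divergence is at most $\ln(N+1)$. The learner has zero expected loss, and so does $e_{j_l}$ on a task $i\ne l$. The expected regret is therefore at least $c\sqrt{NT\ln d}$. Taking $N=\lceil\ln d\rceil\to\infty$ contradicts the bound.

## 4 Algorithms

The upper bounds of Section 3 come from the minimax theorem and do not provide efficient learners. For $p=2$ we now give explicit ones. The greedy order is computed by solving Laplacian linear systems. Each step then uses one subgradient and solves one convex program over $V^N$.

**Anchored OMD.** Let $\psi$ be differentiable and 1-strongly convex with respect to $\|\cdot\|$. Assume that $0\le\psi(x)\le C_\psi\|x\|_V^2$ on the span of $B$. Fix $x^\circ\in V$ and $l\le N$ with $\omega_l<\infty$, and set
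$$\Psi_l(\mathbf x)=\sum_{s\in S_l}\psi(x_s-x^\circ)+\omega_l\sum_{e=\{i,j\}}W_e\,\psi(x_i-x_j),$$
with each edge oriented arbitrarily. Let $B_{\Psi_l}$ be its Bregman divergence. Starting from $\mathbf x_1=(x^\circ,\dots,x^\circ)$, predict block $i_t$ of $\mathbf x_t$ and update
$$\mathbf x_{t+1}=\arg\min_{\mathbf x\in V^N}\ \eta\langle\mathbf g_t,\mathbf x\rangle+B_{\Psi_l}(\mathbf x,\mathbf x_t),\qquad \eta=\sqrt{2C_\psi l/T}.$$

**Proposition 3.** Let $p=2$. If $l\ge k(\beta)$, then Anchored OMD satisfies $R_T(\mathbf u)\le\sqrt{8C_\psi\, l\,T}$ for all $\mathbf u\in\mathbf V_\beta$.

On the Euclidean unit ball, $\psi=\frac12\|\cdot\|_2^2$ has $C_\psi=2$. On the simplex with $d\ge3$, take $\psi=\frac{e^2\ln d}{2}\|\cdot\|_q^2$ with $q=1+1/\ln d$, which has $C_\psi=2e^2\ln d$. In both cases, the choice $l=k(\beta)$ attains the rate of Theorem 1. If $\beta$ is unknown, one can combine the values $l=\min\{2^j,N\}$ by Hedge, as in the proof of Theorem 3.

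In the Euclidean case, this is MT-OMD with interaction matrix $\mathrm{diag}(\mathbf 1_{S_l})+\omega_lL^W$, where $L^W$ is the Laplacian. Putting the diagonal only on the anchors matters. For example, take a clique together with one isolated task, and a small budget, so that $\kappa=2$. Every matrix $A=I+bL^W$ has $\max_iA^{-1}_{ii}=1$, and $\mathbf u^\top\mathbf A\mathbf u=N$ when all models equal the same unit vector. The guarantee of Cesa-Bianchi et al. (2022, Theorem 1) for these matrices is thus of order at least $\sqrt{NT}$, while the minimax regret is of order $\sqrt T$.

**Anchored Newton step.** In the setting of Section 3.2, let $H_t=\mu I_d$ for strongly convex losses and $H_t=\frac\alpha2g_tg_t^\top$ for exp-concave losses. Let $\mathbf H_t$ be the compound matrix with $H_t$ in diagonal block $i_t$ and zeros elsewhere. Write $\mathbf H_{1:t}=\sum_{s\le t}\mathbf H_s$. Choose the integer $J\ge0$ that minimizes $\mu T4^{-J}+\mu^{-1}\sum_{j=0}^{J}k(4^j\beta)$, and set
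$$\lambda=\mu T4^{-J},\qquad A=\frac{\mathrm{diag}(\mathbf 1_{S(\beta)})}{k(\beta)}+\frac{L^W}{\beta}.$$
Starting from $\mathbf x_1=0$, apply the update of Hazan et al. (2007):
$$\mathbf x_{t+1}=\arg\min_{\mathbf x\in V^N}\ \langle\mathbf g_t,\mathbf x\rangle+\tfrac12\|\mathbf x-\mathbf x_t\|^2_{\lambda\mathbf A+\mathbf H_{1:t}}.$$

**Proposition 4.** For $p=2$, this algorithm satisfies $R_T(\mathbf u)\le CF$ for all $\mathbf u\in\mathbf V_\beta$, with $F$ as in Theorem 2.

## 5 Conclusion

For $1<p\le2$, a similarity graph affects the minimax regret only by replacing $N$ with an effective number of tasks, and that number is the same in every geometry. Evaluated across scales, it also determines the regret for curved losses on the Euclidean ball. Two problems remain open: (1) finding efficient learners with these guarantees for $p<2$, and (2) extending Theorem 2 to non-Euclidean curvature.

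## Appendix A. Technical Proofs

| Notation | Meaning |
|---|---|
| $B=V-V$ | Unit ball of $\Vert\cdot\Vert_V$ |
| $D=\max_{x\in B}\Vert x\Vert$ | Diameter of $V$ |
| $\mathcal E$ | Dispersion of a comparator, pseudometric or function |
| $\kappa(\beta)$, $\kappa_j$ | Effective number of tasks at scales $1$ and $2^{-j}$ |
| $S(\beta)$, $k(\beta)$ | Anchors and their number |
| $\mathbb E_t$ | Conditional expectation given the first $t$ steps |

### A.1 Proof of Proposition 1

**Lemma 1.** Let $X$ be separated for $\rho$. For $s\in X$, define the bump $\phi_s(i)=(\frac12-\rho(i,s))_+$. The bumps have disjoint supports, $\phi_s(s)=\frac12$, and
$$\sum_{s\in X}|\phi_s(i)-\phi_s(j)|\le\rho(i,j)\quad\text{for all }i,j.$$
In particular, $\sum_s\mathcal E(\phi_s)\le\mathcal E(\rho)$.

*Proof.* Disjointness follows from the triangle inequality. If at most one bump is nonzero on $\{i,j\}$, the inequality holds because bumps are 1-Lipschitz. Otherwise $\phi_s(i)>0$ and $\phi_{s'}(j)>0$ for some $s\ne s'$, and the sum equals $1-\rho(i,s)-\rho(j,s')\le\rho(i,j)$. The last claim uses $p\ge1$. ∎

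**Lemma 2.** If $X$ is separated for $\rho$, then $|X|\le k(\beta)\,(1+4\mathcal E(\rho)/\beta)$. If in addition $X$ is at distance at least 1 from $S(\beta)$, then $|X|\le4k(\beta)\mathcal E(\rho)/\beta$.

*Proof.* Write $k=k(\beta)$, so that $\omega_k\le k/\beta$. By (1), a bump that vanishes on $S(\beta)$ has $\mathcal E(\phi_s)\ge2^{-p}\beta/k\ge\beta/(4k)$. By Lemma 1, there are at most $4k\mathcal E(\rho)/\beta$ such bumps. By disjointness, at most $k$ bumps fail to vanish on $S(\beta)$. Under the additional hypothesis, all of them vanish there. ∎

**Proof of Proposition 1.** Lemma 2 gives $\kappa(\beta)\le5k$. For the other inequality we may assume $k\ge2$. For $l<k$ we have $\omega_l\ge\omega_{k-1}>(k-1)/\beta$. Hence there is a function $f_l$ vanishing on $S_l$ with $f_l(s_{l+1})=1$ and $\mathcal E(f_l)\le\beta/(k-1)$. The pseudometric $\rho=\max_{l<k}\rho_{f_l}$ separates $S_k$, and $\mathcal E(\rho)\le\sum_l\mathcal E(f_l)\le\beta$. ∎

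### A.2 Proof of Theorem 1

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A process is *predictable* if its value at time $t$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. For a compact set $K\subset\mathbb R^d$, define
$$\mathfrak R_n(K)=\sup\ \mathbb E\max_{x\in K}\sum_{t\le n}\varepsilon_t\langle g_t,x\rangle,$$
where the supremum is over predictable $g_t$ with $\|g_t\|_\star\le1$. For $K\subset\mathbb R^{Nd}$, use the same definition with predictable compound gradients, so that $i_t$ is also predictable.

We use the following result of Rakhlin et al. (2015, Theorem 7). *For linear losses on a compact convex set $K$, with gradients in a given compact set, the minimax regret over $n$ steps is at most twice the corresponding complexity $\mathfrak R_n(K)$.* The learner can be taken deterministic by playing its mean, and convex losses reduce to linear ones through subgradients.

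Conversely, the losses $-\varepsilon_t\langle g_t,\cdot\rangle$ give every learner zero expected loss, so $r(n)\ge\mathfrak R_n(V)$. We also use Khintchine's inequality $\mathbb E|\varepsilon_1+\dots+\varepsilon_m|\ge\sqrt{m/2}$, applied here with a constant gradient. Together these facts give
$$\mathcal R_T(\beta)\le2\mathfrak R_T(\mathbf V_\beta),\qquad r(n)\le2\mathfrak R_n(V),\qquad D\sqrt{n/2}\le\mathfrak R_n(B)\le2\mathfrak R_n(V)\le2r(n). \tag{2}$$

**Lower bound.** Let $k=\min\{\kappa(\beta),T\}$ and $n=\lfloor T/k\rfloor$. Take a set $X$ of size $k$ that is separated for some $\rho$ with $\mathcal E(\rho)\le\beta$. Fix $x^\circ\in V$. For arbitrary points $v_s\in V$, put
$$u_i=x^\circ+\sum_{s\in X}\phi_s(i)(v_s-x^\circ).$$
By Lemma 1, $u_i\in V$ and $\|u_i-u_j\|_V\le\rho(i,j)$. Thus $\mathbf u\in\mathbf V_\beta$. Moreover, $u_s=(x^\circ+v_s)/2$ for $s\in X$.

Activate each $s\in X$ for $n$ steps with losses $-\varepsilon_t\langle g_t,\cdot\rangle$, using an independent copy of a nearly optimal process for $\mathfrak R_n(V)$. Use zero losses in the remaining steps, and choose each $v_s$ optimally in hindsight. The learner and $x^\circ$ both have zero expected loss. Hence $\mathcal R_T(\beta)\ge\frac k2\mathfrak R_n(V)\ge\frac k4r(n)$.

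**A single-task inequality.** The upper bound uses the geometry only through the next lemma. A *dyadic martingale* has the form $X_t=X_{t-1}+\varepsilon_th_t$, with $X_0$ constant and $h_t$ predictable.

**Lemma 3.** Fix $n\ge1$ and let $\gamma=3\mathfrak R_n(B)/n$. Every $B$-valued dyadic martingale, of any finite length $T$, satisfies
$$\mathbb E\sum_{t}\|h_t\|^2\,\mathbb I\{\|h_t\|\ge\gamma\}\le3n\gamma^2.$$

*Proof.* We first show that, for predictable integers $m_t\ge0$ with $\sum_tm_t\le n$,
$$\mathbb E\sum_t\sqrt{m_t}\,\|h_t\|\le\sqrt2\,\mathfrak R_n(B). \tag{3}$$
Generate the signs $\varepsilon_t$ from independent uniform signs $\xi_1,\dots,\xi_n$ and $\zeta_1,\dots,\zeta_T$, as follows. At step $t$, let $\Sigma_t$ be the sum of the next $m_t$ unused signs $\xi$. Set $\varepsilon_t=\mathrm{sign}(\Sigma_t)$, or $\varepsilon_t=\zeta_t$ if $\Sigma_t=0$. Each $\varepsilon_t$ is then uniform given everything read before step $t$.

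To these $m_t$ positions attach a gradient $g_t$ with $\|g_t\|_\star\le1$ and $\langle g_t,h_t\rangle=\|h_t\|$. Attach zero to positions that are never used. Given $\zeta$, these gradients are predictable with respect to $\xi$. Since $X_T\in B$,
$$\mathfrak R_n(B)\ge\mathbb E\sum_t\Sigma_t\langle g_t,X_T\rangle=\mathbb E\sum_t|\Sigma_t|\,\|h_t\|\ge\mathbb E\sum_t\sqrt{m_t/2}\,\|h_t\|.$$
This proves (3).

Now set $m_t=\lfloor\|h_t\|^2/\gamma^2\rfloor$ and $Z=\sum_tm_t$. We have $h_t\in B$, and $\gamma^2\ge9D^2/(2n)$ by (2). Hence $m_t\le2n/9$. Apply (3) to the truncated weights $m'_t=\min\{m_t,\,n-\sum_{s<t}m'_s\}$. Since $\|h_t\|\ge\gamma\sqrt{m'_t}$, we get
$$\mathbb E\min\{Z,n\}\le\sqrt2\,n/3\le n/2.$$
In particular, $\mathbb P(Z\ge n)\le1/2$.

Let $z<\infty$ be the supremum of $\mathbb EZ$ over all $B$-valued dyadic martingales of length at most $T$. When the partial sums of $m_t$ first reach $n$, they overshoot by at most $2n/9$. Conditionally on the past, the rest of the martingale is again of the same kind. Therefore $z\le\frac n2+\frac12\big(\frac{2n}9+z\big)$, which gives $z\le11n/9$. Finally, $\|h_t\|^2\le2\gamma^2m_t$ whenever $\|h_t\|\ge\gamma$. ∎

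By conditioning and rescaling, Lemma 3 also applies between two stopping times to a martingale that stays in $aB$. The threshold is then $\gamma a$, and the conditional bound is $3n\gamma^2a^2$.

**Upper bound.** Let $k=\min\{\kappa(\beta),T\}$ and $n=\lfloor T/k\rfloor$. By (2), it suffices to prove that
$$\mathfrak R_T(\mathbf V_\beta)\le\frac{C}{p-1}\,k\,\mathfrak R_n(B). \tag{4}$$
Fix predictable $(i_t,g_t)$, and let $\mathbf u\in\mathbf V_\beta$ be a maximizer, as a function of the signs. Put $M_t(i)=\mathbb E_tu_i\in V$, and write
$$M_t(i)-M_{t-1}(i)=\varepsilon_th_t(i),\qquad f_t(i)=\|h_t(i)\|.$$
The functions $f_t$ are predictable, and
$$\mathbb E\sum_t\varepsilon_t\langle g_t,u_{i_t}\rangle=\mathbb E\sum_t\langle g_t,h_t(i_t)\rangle\le\mathbb E\sum_tf_t(i_t).$$
If $k=T$, then (4) follows from $f_t\le D=\mathfrak R_1(B)$. So assume $k=\kappa(\beta)$, and take $\gamma$ from Lemma 3.

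*Step 1: reweighting the edges.* For $e=\{i,j\}$, let $b_{t,e}=\mathbb E_t\|u_i-u_j\|_V$. If $b_{0,e}=0$, then $f_t(i)=f_t(j)$ always, and we omit $e$ from all sums below. Otherwise, let $a_{t,e}$ be the smallest element of $\{2^l:l\in\mathbb Z\}$ that is at least $2\max_{0\le s<t}b_{s,e}$. This process is predictable and nondecreasing.

A nonnegative dyadic martingale at most doubles in one step. Thus both $b_{t-1,e}$ and $b_{t,e}$ are at most $a_{t,e}$. Also $a_{T,e}\le4\max_tb_{t,e}$. Setting $\Lambda=\sum_eW_ea_{T,e}^p$, Doob's inequality gives
$$\mathbb E\Lambda\le4^p\Big(\frac p{p-1}\Big)^p\beta\le\frac{64\beta}{p-1}. \tag{5}$$
Define the predictable quantities
$$z_{t,e}=\big(\|h_t(i)-h_t(j)\|-\gamma a_{t,e}\big)_+,\qquad Y_t=\sum_eW_e\,a_{t,e}^{p-2}z_{t,e}^2.$$

Fix $e$ and a power of two $a$. The times with $a_{t,e}=a$ form an interval $(\tau,\tau']$ between stopping times. Whether this interval is empty is known at time $\tau$. If it is not, Jensen's inequality gives $M_t(i)-M_t(j)\in aB$ for $\tau\le t\le\tau'$. Lemma 3 then yields
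$$\mathbb E\sum_{t\,:\,a_{t,e}=a}a^{p-2}z_{t,e}^2\le3n\gamma^2a^p\,\mathbb P(\tau<\tau').$$
Along any path, the sum of $a^p$ over the visited values is at most $2a_{T,e}^p$. Summing over $a$ and $e$,
$$\mathbb E\sum_tY_t\le6n\gamma^2\,\mathbb E\Lambda. \tag{6}$$

*Step 2: marking tasks.* Let $\theta=\beta/(16k)$ and $U_0=\emptyset$. At time $t$, put
$$G_t=f_t(i_t)-\max_{s\in U_{t-1}}f_t(s),$$
where an empty maximum is zero. If $G_t>\gamma+\sqrt{Y_t/\theta}$, call $t$ a *marking time* and set $U_t=U_{t-1}\cup\{i_t\}$. Otherwise set $U_t=U_{t-1}$. The sets $U_t$ are predictable. Each marking time adds a new task, because $G_t>0$. Let $m=|U_T|$.

Fix a sample path, and let $\rho$ be the maximum of $\rho_{f_t}/G_t$ over the marking times, with $\rho=0$ if there are none. By the definition of $G_t$, the set $U_T$ is separated for $\rho$.

Let $y_e$ be the maximum of $z_{t,e}/G_t$ over the marking times. On the edge $e$ we have $|f_t(i)-f_t(j)|\le\gamma a_{t,e}+z_{t,e}$, so $\rho(i,j)\le a_{T,e}+y_e$. Since $p\le2$, the weights $a_{t,e}^{p-2}$ are nonincreasing in $t$. Hence
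$$\sum_eW_ea_{T,e}^{p-2}y_e^2\le\sum_{t\text{ marking}}\frac{Y_t}{G_t^2}\le\theta m.$$
From $(a+y)^p\le a^{p-2}(a+y)^2\le2a^p+2a^{p-2}y^2$, we obtain $\mathcal E(\rho)\le2\Lambda+2\theta m$. Lemma 2 and $k(\beta)\le k$ now give $m\le k+8k\Lambda/\beta+m/2$, that is,
$$m\le2k+16k\Lambda/\beta. \tag{7}$$

*Step 3: summing.* Whether or not $t$ is a marking time,
$$f_t(i_t)\le\max_{s\in U_t}f_t(s)+\gamma+\sqrt{Y_t/\theta}\le3\gamma+\frac1\gamma\sum_{s\in U_t}f_t(s)^2\,\mathbb I\{f_t(s)\ge\gamma\}+\frac{Y_t}{4\gamma\theta}.$$
For each task $s$, apply Lemma 3 to $M_t(s)-x^\circ\in B$, starting just before $s$ is marked. This is a stopping time because $U_t$ is predictable. Summing over $s$,
$$\mathbb E\sum_t\sum_{s\in U_t}f_t(s)^2\,\mathbb I\{f_t(s)\ge\gamma\}\le3n\gamma^2\,\mathbb Em.$$
Combining this with (6) and (7),
$$\mathbb E\sum_tf_t(i_t)\le\gamma\big(3T+6nk+72nk\,\mathbb E\Lambda/\beta\big).$$
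Since $nk\le T\le2nk$, we have $\gamma T\le6k\mathfrak R_n(B)$. Together with (5), this proves (4). ∎

### A.3 Proof of Proposition 2

*The path.* Three separated points on a path require total length at least 2, so $\kappa=2$. The $2^m$ thresholds $u_i=\mathbb I\{i>\vartheta\}$, with $\vartheta\in[N]$, all lie in $\mathbf V_1$.

Play $m$ blocks of $n=\lfloor T/m\rfloor$ steps. In each block, activate a task that splits the surviving thresholds evenly, and use the losses $x\mapsto\varepsilon_tx$. Then keep the half with the smaller loss. The learner has zero expected loss. The last surviving threshold has expected loss at most $-\frac m2\sqrt{n/2}$, which gives the claim.

*The star.* All but one of the points of a separated set are at distance at least $1/2$ from the center, so $\kappa\le1+2^p$. For $V=[0,1]$, every comparator equal to 0 at the center and with values in $[0,N^{-1/p}]$ at the leaves lies in $\mathbf V_1$. Independent games with random signs at the leaves force regret at least $cN^{-1/p}\sqrt{NT}$.

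For the unit $\ell_p$ ball, let task 1 be the center. The map $\mathbf u\mapsto(u_1,u_2-u_1,\dots,u_N-u_1)$ sends $\mathbf V_1$ into an $\ell_p$ ball of radius 3. In these coordinates the gradients have dual norm at most 2. The complexity of a unit $\ell_p$ ball is $O_p(T^{1-1/p})$ in every dimension, and this order is attained when $d\ge T$ (see Srebro et al., 2011). The claim follows from (2). ∎

### A.4 Proof of Theorem 2

With $H_t$ as in Section 4, both loss classes satisfy, for all $u\in V$,
$$\ell_t(u)\ge\ell_t(x_t)+\langle g_t,u-x_t\rangle+\tfrac12\|u-x_t\|_{H_t}^2. \tag{8}$$
For exp-concave losses this is Lemma 3 of Hazan et al. (2007), with gradient bound and diameter equal to 1.

Write $S=S(\beta)$. Given numbers $a_e>0$, let $\Lambda=\sum_eW_ea_e^p$, and define a symmetric matrix $A$ by
$$f^\top Af=\frac1{|S|}\sum_{s\in S}f(s)^2+Q(f),\qquad Q(f)=\frac1\beta\sum_{e=\{i,j\}}W_ea_e^{p-2}\big(f(i)-f(j)\big)^2. \tag{9}$$
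By (1), $S$ meets every connected component, so $A$ is positive definite.

**Lemma 4.** Let $J\ge0$ be an integer and $\lambda=\mu T4^{-J}$. For every sequence of activations and gradients,
$$\sum_t\mathbf g_t^\top(\lambda\mathbf A+\mathbf H_{1:t})^{-1}\mathbf g_t\le\frac C\mu\Big(1+\frac\Lambda\beta\Big)\sum_{j=0}^J\kappa_j.$$

*Proof. Step 1: reduction to a determinant.* Let $\Pi$ be the diagonal matrix of activation frequencies, which has trace 1. Let $\Gamma=\ln\det(I+4^JA^{-1}\Pi)$. For $P$ positive definite, we have
$$w^\top(P+ww^\top)^{-1}w\le\ln\det(P+ww^\top)-\ln\det P.$$
For strongly convex losses, apply this in $\mathbb R^N$ with $w=\sqrt\mu\,e_{i_t}$. Telescoping bounds the sum by $\Gamma/\mu$.

For exp-concave losses, apply it in $\mathbb R^{Nd}$ with $w=\sqrt{\alpha/2}\,\mathbf g_t$. This gives the bound
$$\tfrac2\alpha\big(\ln\det(\lambda\mathbf A+\mathbf H_{1:T})-\ln\det\lambda\mathbf A\big).$$
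Conjugation by $I_N\otimes O$, with $O$ orthogonal, fixes $\mathbf A$ and preserves determinants. The average over $O$ of the conjugates of $\mathbf H_{1:T}$ is at most $\mu T\,\Pi\otimes I_d$. By concavity of $\ln\det$, the bound is at most $2d\Gamma/\alpha=2\Gamma/\mu$.

Let $\xi_1,\dots,\xi_N\ge0$ be the eigenvalues of $A^{-1}\Pi$. For $j\in\mathbb Z$, put $\Xi(j)=\sum_l\min\{1,4^j\xi_l\}$. Since $\ln(1+x)-\ln(1+x/4)\le2\min\{1,x\}$, telescoping gives
$$\Gamma\le2\sum_{j=-\infty}^{J}\Xi(j). \tag{10}$$

*Step 2: a bound on $\Xi$.* Suppose that $\max_if(i)^2\le\tau f^\top Af$ for all $f$ vanishing on a set $X$. Any $A$-orthonormal basis $(f_l)$ of this subspace then satisfies $\sum_lf_l(i)^2\le\tau$ for each $i$. Hence $\sum_lf_l^\top\Pi f_l\le\tau$. By Ky Fan's principle, the $N-|X|$ smallest eigenvalues sum to at most $\tau$. Therefore
$$\Xi(j)\le|X|+4^j\tau. \tag{11}$$

*Step 3: choosing $X$.* Fix $\delta>0$. Suppose that a real number $m$ has the following property: whenever $\mathcal E(\rho)\le\Lambda+\beta$, every set whose points are at distance at least $\delta$ from each other and from $S$ has size at most $m$.

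Start with $X=\emptyset$. Add a task $i$ to $X$ whenever some $f$ vanishing on $S\cup X$ has $f(i)=\delta$ and $Q(f)\le1/(m+1)$. Suppose this happens $\lfloor m\rfloor+1$ times, and let $\rho$ be the maximum of the corresponding $\rho_f$. Then $\sum_eW_ea_e^{p-2}\rho(i,j)^2\le\beta$. The inequality $x^p\le a^p+a^{p-2}x^2$ gives $\mathcal E(\rho)\le\Lambda+\beta$, which contradicts the choice of $m$.

So the process stops with $|X|\le m$. At that point,
$$\max_if(i)^2\le\delta^2(m+1)Q(f)\qquad\text{for every }f\text{ vanishing on }S\cup X.$$
If $f$ vanishes only on $X$, apply this to $(|f|-\max_S|f|)_+$, whose value of $Q$ is at most $Q(f)$. Cauchy–Schwarz then gives
$$\max_if(i)^2\le\big(|S|+\delta^2(m+1)\big)f^\top Af.$$
Using (11) with $S\cup X$ or with $X$, and $|S|\le\kappa_0$, we obtain
$$\Xi(j)\le m+\min\{1,4^j\}\kappa_0+4^j\delta^2(m+1).$$

*Step 4: choosing $\delta$.* Let $Z=5(1+\Lambda/\beta)$.

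- For $j\ge0$, take $\delta=2^{-j}$. The first part of Lemma 2, applied to $\rho/\delta$ with budget $2^{jp}\beta$, allows $m=Z\kappa_j$. Then $\Xi(j)\le3Z\kappa_j$.
- For $j<0$, take $\delta=2^{-j/2}$. The second part of Lemma 2, applied to $\rho/\delta$ with budget $\beta$, allows $m=Z\kappa_02^{j/2}$. Then $\Xi(j)\le3Z\kappa_02^{j/2}$.

Substituting into (10) completes the proof. ∎

**Upper bound.** If $\mu^2T<\kappa_0$, the bound follows from Theorem 1 and $r(n)\le\sqrt n$. For the other case, we show that for every integer $J\ge0$,
$$\mathcal R_T^\mu(\beta)\le\frac C{p-1}\Big(\mu T4^{-J}+\frac1\mu\sum_{j=0}^J\kappa_j\Big). \tag{12}$$

Normalize the losses by $\ell(0)=0$. Each class is then totally bounded in the supremum norm. By rounding the observed losses, we may restrict to a finite subclass at an arbitrarily small cost. The adversary now has finitely many sequences. The deterministic learners form a compact convex set, on which the regret is convex and continuous. By the minimax theorem, it suffices to bound the expected regret when the sequence is drawn from a distribution known to the learner.

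Let $\mathbf u\in\mathbf V_\beta$ be the best comparator in hindsight. Put $\mathbf M_t=\mathbb E_t\mathbf u$ and $\Delta_t=\mathbf M_t-\mathbf M_{t-1}$. The learner predicts block $i_t$ of $\mathbf M_{t-1}$.

Insert $\mathbf u-\mathbf M_{t-1}=\sum_{s\ge t}\Delta_s$ into (8). Since $\mathbf g_t$ and $\mathbf H_t$ are known after step $t$, the linear terms with $s>t$ and all cross terms have zero mean. Hence
$$\mathbb ER_T(\mathbf u)\le\mathbb E\sum_t\Big(-\langle\mathbf g_t,\Delta_t\rangle-\tfrac12\|\Delta_t\|^2_{\mathbf H_{1:t}}\Big).$$
With $\lambda=\mu T4^{-J}$, Young's inequality gives
$$\mathbb ER_T(\mathbf u)\le\frac\lambda2\,\mathbb E\sum_t\|\Delta_t\|_{\mathbf A}^2+\frac12\,\mathbb E\sum_t\mathbf g_t^\top(\lambda\mathbf A+\mathbf H_{1:t})^{-1}\mathbf g_t. \tag{13}$$
Young's inequality is applied on each sample path, so $A$ may depend on the whole sequence. Take $A$ from (9) with
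$$a_e=\max\Big\{a_0,\ \Big(\sum_t\|\Delta_t(i)-\Delta_t(j)\|^2\Big)^{1/2}\Big\},$$
where $a_0>0$ satisfies $a_0^p\sum_eW_e\le\beta$.

Burkholder (1988) proved that for $1<p\le2$, the $L_p$ norm of the square function of a Hilbert-valued martingale is at most $1/(p-1)$ times the $L_p$ norm of its final value. Therefore
$$\mathbb E\Lambda\le\beta+(p-1)^{-p}\beta\le\frac{3\beta}{p-1}.$$
Also $\mathbb E\sum_t\|\Delta_t(s)\|^2\le1$ for each $s\in S$, so $\mathbb E\sum_t\|\Delta_t\|_{\mathbf A}^2\le1+\mathbb E\Lambda/\beta$. Now (13) and Lemma 4 prove (12).

When $\mu^2T\ge\kappa_0$, let $J^*$ be the largest $j$ with $4^j\kappa_j\le\mu^2T$. Then $\mu F=\sum_{j=0}^{J^*}\kappa_j$. Lemma 2 gives $\kappa_{j+1}\le17\kappa_j$, and so
$$\mu T4^{-J^*}<4\kappa_{J^*+1}/\mu\le68F. \tag{14}$$
Taking $J=J^*$ in (12) proves the upper bound.

**Lower bound.** We first need a local bound for one task.

**Lemma 5.** Let $\nu\in[\mu,1/2]$, $0<\epsilon\le1/4$ and $x^\circ\in V$. For either class, there are a random point $u$ with $\|u-x^\circ\|\le\epsilon$ and a random sequence of losses in the class with the following property. For every $n$, every learner has expected regret against $u$ after $n$ steps at least
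$$\frac1{11\nu}\ln\big(1+\nu^2\epsilon^2n/2\big).$$

*Proof.* For strongly convex losses, put $m=1$. For exp-concave losses, put $m=\min\{d,\lfloor1/(2\nu)\rfloor\}$. Let $a=m\nu\le1/2$. In the exp-concave case $a\ge\alpha$, because either $m=d$ or $a\ge1/4$.

Let $\tau=2a\epsilon/\sqrt m\le1/4$. Draw $\vartheta_1,\dots,\vartheta_m$ independently with density $\tau^{-1}\cos^2(\pi\vartheta/(2\tau))$ on $[-\tau,\tau]$. Set the other coordinates of $\vartheta\in\mathbb R^d$ to zero, and let $u=x^\circ+\vartheta/(2a)$. At each step, draw $j$ uniformly from $[m]$ and a sign $y$ with mean $\vartheta_j$. Use the loss
$$\ell(x)=\tfrac a2(x_j-x^\circ_j)^2-\tfrac y2(x_j-x^\circ_j).$$
In the strongly convex case, add $\frac a2\sum_{j'>1}(x_{j'}-x^\circ_{j'})^2$, which is nonnegative and vanishes at $u$. The gradients on $V$ have norm at most $a+\frac12\le1$. The loss is therefore $a$-strongly convex or $a$-exp-concave, respectively, and belongs to the class.

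Let $x$ be the prediction after $t$ observations, and put $\hat\vartheta=2a(x-x^\circ)$. The expected regret of this step is at least $\frac1{8am}\sum_{j\le m}\mathbb E(\hat\vartheta_j-\vartheta_j)^2$.

The van Trees inequality (Gill and Levit, 1995) bounds each mean squared error below by the reciprocal of the sum of two Fisher informations, that of the prior and the average one of the data. Here the first equals $\pi^2/\tau^2$ and the second is at most $4t/(3m)$. The total expected regret is thus at least
$$\frac1{8\nu}\sum_{t=0}^{n-1}\Big(\frac{\pi^2}{4\nu^2\epsilon^2}+\frac{4t}3\Big)^{-1}\ge\frac3{32\nu}\ln\Big(1+\frac{16\nu^2\epsilon^2n}{3\pi^2}\Big),$$
which implies the claim. ∎

In both constructions below, any leftover steps extend the game of the last task.

*Case $\mu^2T<\kappa_0$.* Let $k=\min\{\kappa_0,T\}$ and $n=\lfloor T/k\rfloor$, so that $\mu^2n\le1$. The bump construction of Section A.2, with $x^\circ=0$, lets $k$ models range independently over the ball of radius $1/4$. Apply Lemma 5 to each with $\nu=\max\{\mu,1/(2\sqrt n)\}$. Since $1/2\le\nu\sqrt n\le1$, the regret is at least $ck\sqrt n\ge cF$.

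*Case $\mu^2T\ge\kappa_0$.* Let $L=\lfloor\log_2\kappa_{J^*}\rfloor$. For $0\le l\le L$, let $j_l\le J^*$ be the least $j\ge0$ with $\kappa_j\ge2^l$. Every positive integer is at most the sum of the powers $1,2,4,\dots$ that do not exceed it. Therefore
$$\mu F\le\sum_{l=0}^L2^l(J^*-j_l+1). \tag{15}$$

At level $l$, choose $2^l$ points separated for a pseudometric of dispersion at most $2^{j_lp}\beta$, and form their bumps. Inductively, keep a set $X_l$ of $\lceil2^{l-1}\rceil$ of these points whose bumps vanish on $X_0\cup\dots\cup X_{l-1}$. This is possible because the supports are disjoint and, for $l\ge1$, that union has $2^{l-1}$ points. The sets $X_l$ are disjoint and contain $2^L$ tasks in total.

Let $w_l=2^{l-L-1}$. For arbitrary $v_s\in V$, put
$$u_i=\sum_{l=0}^Lw_l\Big(2^{-j_l}\sum_{s\in X_l}\phi_s(i)\,v_s\Big).$$
By Lemma 1, each bracket defines an element of $\mathbf V_\beta$. That set is convex and contains 0, and $\sum_lw_l\le1$. Hence $\mathbf u\in\mathbf V_\beta$.

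For $s\in X_l$, we have $u_s=x_s^\circ+w_l2^{-j_l}v_s/2$, where $x_s^\circ\in V$ depends only on the lower levels. So, given the lower levels, $u_s$ ranges freely over a ball of radius $\epsilon_l=w_l2^{-j_l}/4$.

Play the tasks in order of increasing level, each for $n=\lfloor T/2^L\rfloor$ steps. Apply Lemma 5 with $\nu=\mu$, conditionally on all earlier randomness. We have $\mu^2n\ge\mu^2T/(2\kappa_{J^*})\ge4^{J^*}/2$. The expected regret is therefore at least $\Sigma/(22\mu)$, where
$$\Sigma=\sum_{l=0}^L2^l\ln\big(1+4^{\,J^*-j_l-(L-l)-4}\big).$$
The term $l=L$ shows that $\Sigma\ge c\,2^L$. Also $\ln(1+4^x)\ge x\ln4$ for all real $x$, and $\sum_l2^l(L-l+5)\le12\cdot2^L$. By (15),
$$\mu F\le\Sigma/\ln4+12\cdot2^L\le C\Sigma.$$
This completes the proof of Theorem 2. ∎

### A.5 Proof of Corollary 1

By Remark 1, $\kappa_j\asymp1+N\min\{1,4^j\sigma^2\}$. Put $x=\mu^2T$ and $w=\sigma\sqrt{x/N}$.

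Suppose first that $x<\kappa_0$. Then $F\asymp\sqrt T+\sigma\sqrt{NT}$ and $w=O(1)$. The second term of the claimed rate is therefore of order $\sigma\sqrt{NT}$. The first term is at most $\sqrt T$, and it is of this order when $N\sigma^2\le1$. The two rates thus agree.

Suppose now that $x\ge\kappa_0$. By (12), (14) and the lower bound,
$$\mu\mathcal R_T^\mu(\beta)\asymp\min_{J\ge0}\Big\{\big[x4^{-J}+1+J\big]+\big[x4^{-J}+N\ln(1+4^J\sigma^2)\big]\Big\}.$$
This minimum is within a factor 2 of the sum of the minima of the two brackets, as one sees by taking the smaller of their minimizers. The first minimum is of order $\ln(1+\sqrt x)$.

With $y=4^J\sigma^2$, the second bracket equals $N\big(w^2/y+\ln(1+y)\big)$. Over $y>0$ its minimum is of order $N\ln(1+w)$, attained up to constants at $y\asymp\max\{w,w^2\}$. Such a value of $y$ is available because $x\ge\kappa_0$ implies $w\ge c\sigma^2$. ∎

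### A.6 Proof of Theorem 3

For $j\ge0$, let $\mathbf K_j$ be the closure of the union of the nested sets $\mathbf V_\beta$ with $2^j\le\min\{\kappa(\beta),T\}<2^{j+1}$. Discard the indices for which it is empty. Each $\mathbf K_j$ is compact and convex, and $\mathfrak R_T(\mathbf K_j)$ is the supremum of the corresponding $\mathfrak R_T(\mathbf V_\beta)$.

The sequence $\mathfrak R_n(B)$ is nondecreasing and subadditive. For $k,k'\le T$ in the same dyadic range, we have $k'\le2k$ and $\lfloor T/k'\rfloor\le4\lfloor T/k\rfloor$. So the right side of (4) varies by at most a factor 8 over the range. Hence there is a learner whose linearized regret against $\mathbf K_j$ is at most $\frac C{p-1}\mathcal I_T(k)$ for every $k\le T$ in the range.

Run all these learners on the same gradients. Average their predictions by Hedge, with prior proportional to $2^{-j-1}$ and rate $1/(D\sqrt T)$. At each step their linearized losses lie in an interval of length $D$. The regret of Hedge against learner $j$ is therefore at most
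$$D\sqrt T\big((j+1)\ln2+\tfrac18\big)\le2D\sqrt{kT}\le8\,\mathcal I_T(k),$$
where the last inequality uses (2). Adding the two bounds, with $k=\min\{\kappa(\beta),T\}$, proves the theorem. ∎

### A.7 Proofs of Propositions 3 and 4

**Proof of Proposition 3.** For $\mathbf h\in\mathbb R^{Nd}$, put $f(i)=\|h_i\|$. Strong convexity of $\psi$ and the triangle inequality give
$$B_{\Psi_l}(\mathbf x+\mathbf h,\mathbf x)\ge\tfrac12\Big(\sum_{s\in S_l}f(s)^2+\omega_l\mathcal E(f)\Big).$$
Applying (1) to $(f-\max_{S_l}f)_+$ gives $\max_if(i)\le\max_{S_l}f+\sqrt{\omega_l\mathcal E(f)}$. Hence $\Psi_l$ is $\frac12$-strongly convex with respect to the norm $\max_i\|h_i\|$. In the dual of this norm, $\mathbf g_t$ has norm at most 1.

The standard bound for mirror descent (see Orabona, 2019) is then
$$R_T(\mathbf u)\le B_{\Psi_l}(\mathbf u,\mathbf x_1)/\eta+\eta T.$$
The point $\mathbf x_1$ minimizes $\Psi_l$ on the affine hull of $V^N$, and $\Psi_l(\mathbf x_1)=0$. Since $l\ge k(\beta)$, we also have $\omega_l\beta\le l$. Therefore
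$$B_{\Psi_l}(\mathbf u,\mathbf x_1)=\Psi_l(\mathbf u)\le C_\psi(l+\omega_l\beta)\le2C_\psi l.$$
Substituting the value of $\eta$ gives the result. ∎

**Proof of Proposition 4.** Write $\mathbf P_t=\lambda\mathbf A+\mathbf H_{1:t}$. The update is a projection in the norm of $\mathbf P_t$, so
$$\langle\mathbf g_t,\mathbf x_t-\mathbf u\rangle\le\tfrac12\|\mathbf x_t-\mathbf u\|^2_{\mathbf P_t}-\tfrac12\|\mathbf x_{t+1}-\mathbf u\|^2_{\mathbf P_t}+\tfrac12\mathbf g_t^\top\mathbf P_t^{-1}\mathbf g_t.$$
Combining this with (8) and telescoping,
$$R_T(\mathbf u)\le\tfrac\lambda2\|\mathbf u\|_{\mathbf A}^2+\tfrac12\sum_t\mathbf g_t^\top\mathbf P_t^{-1}\mathbf g_t.$$
On $\mathbf V_\beta$ we have $\|\mathbf u\|^2_{\mathbf A}\le2$. For $p=2$, the matrix (9) is the matrix $A$ of the algorithm, whatever the values $a_e$. Lemma 4 thus applies with $\Lambda$ arbitrarily small, and the regret is bounded by the right side of (12).

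By Proposition 1, the chosen $J$ minimizes that expression within a factor 5. If $\mu^2T\ge\kappa_0$, then (14) gives the bound $CF$.

If $\mu^2T<\kappa_0$, curvature does not help, and the tuning is different: one takes $\lambda=\sqrt{k(\beta)T}$ in place of $\mu T4^{-J}$, and Proposition 4 is to be read with this value. The argument for Proposition 3 gives $\max_if(i)^2\le2k(\beta)f^\top Af$, so $A^{-1}_{ii}\le2k(\beta)$. The last display is then at most $\lambda+k(\beta)T/\lambda\le2\sqrt{\kappa_0T}$. Since also $R_T(\mathbf u)\le T$, the regret is at most $2F$. ∎
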